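# When Is Limited Information Enough? Sensing Thresholds for Multi-agent Coverage Control on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed coverage control, each of $n$ agents senses her Voronoi cell and exchanges a few messages. Iwase et al. (AAMAS 2024) claimed that this keeps every stable allocation within a factor 2 of the optimum on every graph. We show that the claim fails on a planar grid with obstacles, and we determine when a constant factor is possible.

In our model, agents know the map and each other's positions. An agent senses a point if she is at most $\lambda$ times as far from it as the nearest agent. The team decides whether to stop from its current observations and a number of bits sublinear in the size of the map. For protocols that never leave a unique optimum, a constant factor is achievable on a minor-closed class of graphs exactly when the class has bounded treewidth, or it excludes a minor and $\lambda>1$, or $\lambda\ge3$. In these cases one broadcast price suffices. In all other cases the best factor is $\Theta(n)$. Protocols that may leave the optimum achieve $O(\log n)$ with plain Voronoi cells when a fixed minor is excluded, but cannot beat $\sqrt n/3$ on general graphs when $\lambda<3$.

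## 1 Introduction

Coverage control asks a team of agents to position itself close to the points of interest of an environment [8]. A central planner can approximate the optimum within a factor $e/(e-1)$ by the greedy algorithm [17], and cannot do better in polynomial time unless P = NP [10]. A distributed team has a further difficulty: no agent knows where all the valuable points are.

Marden [15] showed that local information can cost a factor $n$, the number of agents. He also showed that on a line, sharing the smallest utility brings the factor down to 2. This raises the question of how much information a constant factor requires in general. An agent can obtain information in three ways:

1. by sensing her own region;
2. by reading the observations of nearby agents;
3. through messages spread to the whole team.

Voronoi-based descent [8] and pairwise gossip [9] use the first two and converge to local optima. Sadeghi et al. [19] use all three and obtain a factor close to 5 for minimizing a sub-additive sensing cost, with an enlarged communication range. For the maximization problem, Iwase et al. [12] state that Voronoi cells, pairwise exchanges and three broadcast values give a factor 2 on every graph. Example 1 below shows that their algorithm can stop a factor $n/2$ away from the optimum.

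In this paper we show that the answer depends sharply on the shape of the environment and on the *sensing margin* $\lambda$, where $\lambda=1$ is the Voronoi cell. We consider agents who know the map and decide whether to stop from current observations and sublinear communication. The table gives the best approximation ratio of protocols that never leave a unique optimum. The constants in it may depend on $\lambda$ and on the excluded minor.

| Minor-closed class | $\lambda=1$ | $1<\lambda<3$ | $\lambda\ge3$ |
|---|---|---|---|
| all graphs of treewidth at most $w$ | $\Theta(\min\{w,n\})$ | $O(w)$ | $\le e/(e-1)+\varepsilon$ |
| excludes a minor, unbounded treewidth (e.g. planar) | $\Theta(n)$ | $O(1)$ | $\le e/(e-1)+\varepsilon$ |
| all graphs | $\Theta(n)$ | $\Theta(n)$ | $\le e/(e-1)+\varepsilon$ |

The table is unchanged if agents may also read all observations within any fixed number of hops. Thus the property of the line that matters is its bounded treewidth. Planar environments need a margin, however small, and general graphs need a margin of exactly 3.

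We also study protocols that may leave the optimum, with no free reading of observations. If half of the agents serve as sentinels, plain Voronoi cells give a ratio $O(\log n)$ when a minor is excluded. On general graphs with $\lambda<3$, the ratio remains $\Omega(\sqrt n)$.

Several ingredients come from earlier work. The sufficiency of $\lambda=3$ is a pointwise form of the triangle inequality argument in [19, Lemma 1]. Contracting Voronoi cells to obtain a minor is standard in centralized clustering [7]. Bourneuf and Pilipczuk [2] introduced weak coloring orders on clusters of small diameter, and we combine such orders with Clarkson–Shor sampling [6]. The sentinel construction adapts the minimax argument for stable lotteries in committee selection [5]. The lower bounds use rectangle counting for multiparty set disjointness, the problem studied in [1]. Our main technical contributions are two bounds on how Voronoi diagrams overlap in minor-free graphs (Lemmas 4 and 6).

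Section 2 gives the model and the classification. Section 3 presents the algorithms, and Section 4 proves the lower bounds. The longer proofs are in the appendices.

## 2 Model

### 2.1 Coverage Problems

The environment is a connected graph $H=(C,E)$ with $m\ge n$ vertices, called resources or locations. Edges have length 1, and $d$ is the shortest-path distance. An allocation $x=(x_1,\dots,x_n)$ places the agents at distinct locations; we also treat it as a set. Given weights $v_c\ge0$ and a non-increasing function $g\ge0$, the objective is

$$G(x)=\sum_{c\in C}v_c\,g(d(c,x)).$$

The same formula defines a monotone submodular function on all sets of locations, with $G(\emptyset)=0$. We write $\mathrm{OPT}$ for the best value of an allocation. To count bits, we take the weights and the values of $g$ to be integers at most $U$. A *number* is a string of $O(\log(mU))$ bits.

The Voronoi partition of a set of centers assigns each resource to its nearest center, with ties broken by a fixed order on the centers. A shortest path from a resource to its center stays in its cell, so cells are connected. We write $V_i$ for the cell of agent $i$ and

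$$u_i=\sum_{c\in V_i}v_c\,g(d(c,x_i))$$

for her utility, so that $\sum_iu_i=G(x)$. In the *neighborhood graph*, two agents are adjacent if an edge joins their cells.

A *minor* of a graph is obtained by deletions and edge contractions. A class is *minor-closed* if it contains the minors of its members. Unless it is the class of all graphs, it excludes some complete graph $K_h$.

### 2.2 Local Information

Agents know $H$, $g$ and the current allocation. Only the weights must be sensed. With *margin* $\lambda\ge1$, the information set of agent $i$ is

$$I_i(x)=\{c\in C: d(c,x_i)\le\lambda\,d(c,x)\}.$$

For $\lambda=1$ this is her Voronoi cell, with ties included. With *range* $r\ge0$, her *view* $J_i(x)$ is the union of the information sets of all agents within $r$ hops in the neighborhood graph. She knows the weights in her view at no cost.

### 2.3 Stable Allocations

As in [12, 15], we judge a protocol by the allocations at which it can rest. Given $H,g,n,U$, a *stopping rule with $B$ bits* consists of at most $2^B$ signals and one test per agent. The test of agent $i$ is any function of $x$, the signal, and the weights in $J_i(x)$. An allocation is *stable* if some signal makes all tests accept. We require a stable allocation to exist for every weight vector. The *ratio* of the rule is the supremum of $\mathrm{OPT}/G(x)$ over weights and stable allocations.

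Any deterministic protocol that decides to stay put after a $B$-bit exchange defines such a rule: the signal is the transcript, and each agent checks her own messages. Computation is unrestricted. The model does exclude trusting observations made at earlier positions, as one must if the weights may have changed since.

A family of rules is *light* if $B=o(m)$ as $m\to\infty$, for fixed $n$ and $U$. This is a weak restriction, since $O(m\log(U+1))$ bits describe all the weights.

A rule is *consistent* if an optimal allocation is stable whenever it is unique up to renaming the agents. Any protocol whose moves strictly increase $G$ is consistent. Consistent rules are close to the approximate proof-labeling schemes of [4].

### 2.4 Linking Information and Inefficiency

**Example 1.** Let $1\le w\le n$, $N\ge1$ and $R=3w$. Let $g(t)=1$ for $t\le R$ and $g(t)=0$ otherwise, and say that a location *covers* the resources within distance $R$. The *grid comb* is the following induced subgraph of the square grid.

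- For $s=1,\dots,w$, column $s$ is the vertical path from $(3s,-R)$ to $(3s,5RnN)$. It carries the *home* $x_s=(3s,0)$.
- For $j=1,\dots,nN$, row $j$ is the horizontal path from $(3,5Rj)$ to $(3w,5Rj)$. It meets column $s$ at the *site* $c_{j,s}$.
- Column 1 is extended downwards to carry the other homes $x_{w+t}=(3,-5Rt)$ and their anchors.
- The two *anchors* of a home lie at distance $R$ directly above and below it.

Take $w=n$ and $N=1$, give weight 1 to all anchors and sites and 0 elsewhere, and put every agent at her home. Each Voronoi cell contains one column, and every utility is 2. In the union of two neighboring cells, no location covers more than 2 units of weight. So every neighboring pair is optimally placed, and an extra agent would add at most 2, the smallest utility, to a pair or to a single cell.

These are the termination conditions of [12, Algorithm 1], which therefore stops with value $2n$. One agent on each row obtains $n^2$. Hence [12, Theorem 2] is false for $n\ge5$. The gap is in the last equality of the proof of its Lemma 4, which identifies the best gain within two cells with the best gain in the whole environment.

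Our main result says exactly when this failure can be avoided.

**Theorem 1 (Classification).** *Fix a minor-closed class $\mathcal H$, a margin $\lambda\ge1$ and a range $r\ge0$. There is a light family of consistent rules whose ratio on the connected graphs of $\mathcal H$ is bounded by a constant if and only if one of the following holds:*

1. *$\mathcal H$ has bounded treewidth;*
2. *$\mathcal H$ excludes a minor and $\lambda>1$;*
3. *$\lambda\ge3$.*

*In these cases a signal of one number suffices. Otherwise, the best ratio with $n$ agents lies between $\lceil n/(2r+1)\rceil$ and $2+n/(r+1)$.*

Marden's redundancy index [15], the least number of agents that perceive a resource, does not detect these thresholds. When $r=0$ it equals 1 for every $\lambda$, because nobody else senses an agent's own location.

## 3 A Single-Price Algorithm

### 3.1 Key Notions

The *bid* of agent $i$ is the largest gain that one more agent could produce inside her view:

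$$M_i(x)=\max_{y\in C}\ \sum_{c\in J_i(x)}v_c\,\big[g(d(c,y))-g(d(c,x))\big]_+ .$$

The location $y$ may lie outside the view. We write $M=\max_iM_i$ and $u_{\min}=\min_iu_i$. Algorithm 1 below uses $u_{\min}$ as the price of an agent, following [15].

**Theorem 2 (Convergence and ratio).** *From any allocation, Algorithm 1 increases $G$ at every move and terminates. Its stopping rule is consistent, has a signal of one number, and has ratio at most $\rho$, where:*

- *(a) $\rho=2$ if $\lambda\ge3$;*
- *(b) $\rho=2+\min\{2(w+1),n\}/(r+1)$ if $H$ has treewidth $w$;*
- *(c) $\rho=O_h(\delta^{-4h})$ if $H$ has no $K_h$ minor and $\lambda\ge1+\delta$, where $h\ge4$ and $0<\delta\le1$.*

*It reaches $G(x)\ge(1-\varepsilon)\mathrm{OPT}/\rho$ within $\lceil n\ln(1/\varepsilon)\rceil$ moves.*

The analysis counts how many agents it takes to see the benefit of a new location. Let $Y$ be a set of at most $n$ unoccupied locations. For $y\in Y$, let $W_y$ be the cell of $y$ in the Voronoi partition of $x\cup Y$, with ties going to the agents first. Thus $d(c,y)<d(c,x)$ for all $c\in W_y$.

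A set $S_y$ of agents *witnesses* $y$ if their views together contain $W_y$. The allocation $x$ is *$\kappa$-witnessed* if every such $Y$ has witness sets with $\sum_y|S_y|\le\kappa n$.

**Lemma 1.** *If $x$ is $\kappa$-witnessed, then $\mathrm{OPT}\le G(x)+\kappa nM$.*

*Proof.* Let $Y$ consist of the locations of an optimal allocation that are not in $x$. Then

$$\mathrm{OPT}\le G(x\cup Y)=G(x)+\sum_{y\in Y}\sum_{c\in W_y}v_c\big[g(d(c,y))-g(d(c,x))\big].$$

The terms are non-negative, so the inner sum is at most $\sum_{i\in S_y}M_i\le|S_y|M$. ∎

### 3.2 High Level Description of the Algorithm

> **Algorithm 1 (Single price).** Repeat:
> 1. Each agent computes $u_i$ and $M_i$.
> 2. Along a spanning tree of the neighborhood graph, find an agent of smallest utility, a highest bid, and its location $y$.
> 3. If $M\le u_{\min}$, stop. Otherwise move that agent to $y$.

The signal of the stopping rule is a price $p$, and agent $i$ accepts if $M_i\le p\le u_i$. The three parts of Theorem 2 come from three bounds on $\kappa$.

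**Lemma 2.** *If $\lambda\ge3$ and $y\in V_i$, then $I_i$ contains every $c$ with $d(c,y)<d(c,x)$. Hence every allocation is 1-witnessed.*

*Proof.* We have $d(y,x_i)=d(y,x)\le d(y,c)+d(c,x)$. So $d(c,x_i)\le2d(c,y)+d(c,x)<3d(c,x)$. ∎

**Lemma 3.** *If $H$ has treewidth $w$, every allocation is $\kappa$-witnessed with $\kappa=1+\min\{2(w+1),n\}/(r+1)$.*

*Proof.* Let $k_y\le n$ be the number of cells $V_i$ that meet $W_y$. Root a tree decomposition with bags of size at most $w+1$. The bags meeting a connected set form a subtree, which has a top bag. If $V_i$ meets $W_y$, the deeper of their two top bags meets both sets. Charge the pair to the set with that top bag. A bag meets at most $w+1$ sets of either family, so each set is charged at most $w+1$ times. Hence $\sum_yk_y\le2(w+1)n$.

Since $W_y$ is connected, its $k_y$ agents induce a connected subgraph of the neighborhood graph. Root a spanning tree of this subgraph and group the agents by depth modulo $r+1$. Let $S_y$ consist of the root and the smallest of these $r+1$ groups. Each of the $k_y$ agents is within $r$ hops of $S_y$. So $S_y$ witnesses $y$, and $|S_y|\le1+k_y/(r+1)$. ∎

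**Lemma 4.** *Under the assumptions of Theorem 2(c), every allocation is $O_h(\delta^{-4h})$-witnessed.*

The proof is in Appendix A. In Example 1, $n$ old cells cross $n$ new ones, so planarity alone does not bound the overlap. With a margin, a further witness is needed only for a route to an agent that stays far from the routes already chosen. We show that too many such routes would force a dense minor.

*Proof of Theorem 2.* If $M>u_{\min}$, then $y$ is unoccupied, and adding an agent there gains at least $M$. Removing the agent of smallest utility then loses at most $u_{\min}$. So each move gains at least $M-u_{\min}>0$, which gives termination and consistency.

Let $\kappa$ be given by Lemma 2, 3 or 4, and put $\rho=1+\kappa$. At a stable allocation $M\le u_{\min}\le G(x)/n$, so Lemma 1 gives $\mathrm{OPT}\le\rho\,G(x)$. While $G(x)<\mathrm{OPT}/\rho$, a move gains at least

$$\frac{\mathrm{OPT}-G(x)}{\kappa n}-\frac{G(x)}n\ \ge\ \frac1n\Big(\frac{\mathrm{OPT}}\rho-G(x)\Big).$$

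The gap to $\mathrm{OPT}/\rho$ is therefore multiplied by at most $1-1/n$ at each move. ∎

### 3.3 Special Case: Plain Voronoi Cells

On planar graphs with $\lambda=1$ and $r=0$, Theorem 1 says that light consistent rules have ratio at least $n$. A protocol can do exponentially better if it is willing to give up an optimal allocation. It places half of the agents so as to cut off long thin cells.

**Theorem 3 (Sentinels).** *Let $H$ have no $K_h$ minor, and let $\lambda=1$ and $r=0$. There is a protocol that terminates from every allocation, exchanges $O(n^2)$ numbers per iteration, and has ratio $O_h(1+\log n)$.*

The proof is in Appendix B. The sentinels' positions depend only on the map and the positions of the other agents. We make no claim about the time needed to compute them.

### 3.4 Communication Requirements

An iteration of Algorithm 1 sends $O(1)$ numbers over each edge of the spanning tree. For $\lambda\ge3$ and $r=0$, its ratio of 2 is the best possible for consistent rules with such short signals. Longer signals recover the ratio of the centralized greedy algorithm.

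**Theorem 4 (Beyond the ratio 2).** *Fix $\lambda\ge3$, $r=0$ and $0<\varepsilon<1$.*

- *(a) There is $\eta>0$ such that, for all large $n$, some environment with $m=O(n^3)$ and $U=O(1/\varepsilon)$ forces a ratio of at least $2-\varepsilon$ on every consistent rule with at most $\eta n\log n$ bits.*
- *(b) On every graph, there is a consistent rule with ratio at most $e/(e-1)+\varepsilon$ and a signal of $O(\varepsilon^{-2}n^2\log m)$ numbers. From any allocation, at most one joint move reaches a value within this ratio.*

The proof is in Appendix C.

## 4 Worst-Case Instances

**Theorem 5 (Lower bounds).** *Fix $n\ge2$ and a light family of rules.*

- *(a) If the rules are consistent, $\lambda=1$ and $1\le w\le n$, the ratio on induced subgraphs of the square grid of treewidth at most $w$ is at least $\lceil w/(2r+1)\rceil$.*
- *(b) If the rules are consistent and $\lambda<3$, the ratio on all graphs is at least $\lceil n/(2r+1)\rceil$.*
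- *(c) If $\lambda<3$ and $r=0$, the ratio on all graphs is at least $\sqrt n/3$, whether or not the rules are consistent.*

### 4.1 Environments

We use the threshold function $g$ of Example 1, with some radius $R$. A *comb* has $n$ homes with $a\ge2$ anchors each, and sites $c_{j,s}$ in $nN$ rows and $w$ columns. Its rows are grouped into $N$ *blocks* of $n$ rows. It satisfies two conditions.

- **(C1)** Each home covers its anchors, and no other location covers two anchors. No location covers anchors of two homes, an anchor and a site, or sites of two rows. For each row, some location covers all its sites.
- **(C2)** When all agents are at home, $c_{j,s}$ lies in $I_s$ only, and agents $s,t\le w$ are $|s-t|$ hops apart.

The grid comb is a comb for $\lambda=1$ and $a=2$. Condition (C1) follows from the spacing. For (C2), we have $d(c_{j,s},x_t)=5Rj+3|s-t|$ for $t\le w$, and the neighborhood graph is a path. The graph is a subdivided grid of width $w$ with pendant paths, so its treewidth is at most $w$.

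For $\lambda<3$, any $a\ge2$ and $w=n$, we define the *long comb*. Put $R=D+n$ and $L=D+R+1$, where the integer $D$ is so large that

$$\lambda(R+1)<2D+R+2. \tag{1}$$

This is possible because $\lambda<3$. Each home has $a$ pendant paths of length $R$, ending at its anchors. Row $j$ has a path $p_{j,1},\dots,p_{j,n}$. A private path of length $L$ joins $x_s$ to $p_{j,s}$, and the site $c_{j,s}$ lies on it at distance $R+1$ from $x_s$. The *gadget* of row $j$ consists of its path and the interiors of its $n$ private paths.

The location $p_{j,1}$ covers the sites of row $j$. A path from a site to an anchor or to another row passes through a home, and so has length more than $2R$. This gives (C1). The site $c_{j,s}$ is at distance at least $D+1+L=2D+R+2$ from every home other than $x_s$. Also, the only edges between different cells are the edges $p_{j,s}p_{j,s+1}$. With (1), this gives (C2).

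In both combs, $m=\Theta(N)$ when the other parameters are fixed. A light family therefore has $B=o(N)$.

### 4.2 Indistinguishable Weights

Write $[k]=\{1,\dots,k\}$.

**Lemma 5.** *Let $F\subseteq[k]^N$ with $|F|>(k-1)^N$, and let $\emptyset\ne K\subseteq[k]$. There are a coordinate $b$ and maps $f_s\in F$, for $s\in K$, with $f_s(b)=s$. They can be chosen so that in each coordinate, they either all take values in $K$ or all take the same value.*

*Proof.* Group the members of $F$ by the coordinates at which they lie outside $K$ and by their values there. Suppose the conclusion fails. Then in a group with $u$ remaining coordinates, each of these coordinates misses some value of $K$, so the group has at most $(|K|-1)^u$ members. Hence

$$|F|\le\sum_u\binom Nu(k-|K|)^{N-u}(|K|-1)^u=(k-1)^N,$$

a contradiction. ∎

*Proof of Theorem 5(a) and (b).* Use the grid comb for (a) and the long comb with $a=2$ for (b). Choose $k=\lceil w/(2r+1)\rceil$ columns spaced $2r+1$ apart, call them active, and index them by $[k]$. By (C2), when the agents are at home, no view contains sites of two active columns.

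Fix an integer $q\ge1$. For $f\in[k]^N$, define weights $v^f$ as follows. Anchors have weight $q+1$. In block $b$, the sites of active column $f(b)$ have weight $2q$. All other weights are 0. A home covers weight $2q+2$ and every other location covers less. So the home allocation $x$ is the unique optimum, and it is stable.

Some signal is therefore accepted for at least $k^N2^{-B}$ maps $f$. This exceeds $(k-1)^N$ for large $N$. Apply Lemma 5 to these maps, with $K=[k]$. Form a hybrid weight vector by giving active column $s$ its weights from $v^{f_s}$, for each $s$.

Every agent sees what she would see under some $v^{f_s}$, so she accepts the signal. Thus $x$ is stable, with value $(2q+2)n$. But each of the $n$ rows of block $b$ now has weight $2qk$. The ratio is at least $kq/(q+1)$, and $q$ is arbitrary. ∎

*Proof of Theorem 5(c).* Use the long comb with $a=\lceil\sqrt n\rceil$. For $f\in[n]^N$, let $v^f$ give weight 1 to the anchors and to the sites of column $f(b)$ in each block $b$, and weight 0 elsewhere. For each $f$, choose a stable allocation $z$ and an accepted signal. For each $z$, declare $n$ blocks *watched*, including every block with an agent in one of its gadgets.

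Some set $F$ of at least $n^{N-n}2^{-B}m^{-n}$ maps shares the same $z$, the same signal, and the same values on the watched blocks. For large $N$ we have $|F|>(n-1)^{N-n}$.

Let $K$ be the set of homes occupied in $z$, and let $k=|K|$. An agent away from the homes covers either at most one anchor or only sites of one watched row. Hence $G(z)\le ka+n$ under every $v^f$ with $f\in F$. If $k\le\sqrt n$, then $G(z)\le2a\sqrt n$ while $\mathrm{OPT}\ge an$, and we are done.

Suppose that $k>\sqrt n$. We claim that within the unwatched blocks, each agent sees sites of at most one column in $K$. If she sees such a site $c_{j,s}$, she is within distance $\lambda(R+1)$ of it. A shortest path from the site to her leaves the gadget of row $j$ through a home, which must be $x_s$ by (1). So she is within distance $(\lambda-1)(R+1)<L$ of $x_s$. No location is that close to two homes, which proves the claim.

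Apply Lemma 5 to $F$ and $K$, on the unwatched blocks. The resulting vectors $v^{f_s}$ agree on the anchors, the watched blocks and the columns outside $K$. Keep these common weights, and give each column $s\in K$ its weights from $v^{f_s}$. By the claim, $z$ is stable for this hybrid. Its value is still at most $ka+n$, while block $b$ gives $\mathrm{OPT}\ge nk$. The ratio is at least $n/(a+\sqrt n)\ge\sqrt n/3$. ∎

*Proof of Theorem 1.* Theorem 2 gives all the upper bounds. Suppose that none of the three conditions holds. If $\lambda>1$, then $\mathcal H$ contains all graphs and $\lambda<3$, so Theorem 5(b) applies. If $\lambda=1$, we use the theorem that excluding a planar graph as a minor bounds the treewidth [18]. Hence $\mathcal H$ contains all planar graphs, and Theorem 5(a) applies with $w=n$. ∎

## 5 Conclusion

For protocols that stay at a unique optimum, we have determined on which minor-closed classes limited information gives a constant ratio. Either one price is enough, or no sublinear amount of communication avoids a ratio linear in $n$. On planar maps, an arbitrarily small sensing margin makes this difference.

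Two quantitative questions remain for protocols that may leave the optimum. We do not know whether sentinels can give a constant ratio on planar graphs, or whether the bound $\sqrt n/3$ can be raised to $\Omega(n)$. Our lower bounds also use threshold functions $g$, and better ratios may be possible for particular smooth functions.

## A Proof of Lemma 4 (Excluded Minors)

We use three facts about graphs with no $K_h$ minor. The constants $\gamma,\beta\ge1$ depend only on $h$.

- **(F1)** A simple graph of this kind with $k$ vertices has at most $\gamma k$ edges [14].
- **(F2)** For every $\Delta>0$ there is a random partition of the vertices into parts of diameter at most $\Delta$, measured in the whole graph, that cuts each edge with probability at most $\beta/\Delta$ [13]. We may take the parts connected, since splitting a part into components cuts no edge.
- **(F3)** For every $p\ge1$ the vertices can be ordered so that each vertex weakly reaches at most $s=\binom{p+h-2}{h-2}(h-3)(2p+1)$ vertices [11, Theorem 1.4]. Here $u$ *weakly reaches* $z$ if $z$ is the least vertex of some path of length at most $p$ from $u$ to $z$.

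Fix $x$ and $Y$, and write $\phi(c)=d(c,x)$. For $c\in W_y$ we have $\phi(y)\le d(y,c)+\phi(c)<2\phi(c)$.

An agent nearest to $y$ is within distance $\phi(c)+\phi(y)$ of $c$, so she senses $c$ if $\phi(c)\ge\phi(y)/\delta$. Call the other resources of $W_y$ *hard*. They satisfy

$$\phi(y)/2<\phi(c)<\phi(y)/\delta .$$

For integers $j\ge0$, put

$$Y_j=\{y\in Y:2^j\le\phi(y)<2^{j+1}\},\qquad \Delta_j=\delta2^j/12,\qquad L_j=2^{j+1}/\delta .$$

**Step 1: choosing the witnesses.** For each hard $c$, fix a shortest path $P_c$ from $c$ to a nearest agent. For $y\in Y_j$, let $A_y$ be a maximal set of hard resources of $W_y$ whose paths are pairwise more than $3\Delta_j$ apart. Let $S_y$ consist of an agent nearest to $y$ and the agents at the ends of these paths.

To see that $S_y$ witnesses $y$, let $c\in W_y$ be hard. By maximality there are $c'\in A_y$, $u\in P_c$ and $u'\in P_{c'}$ with $d(u,u')\le3\Delta_j$. The distance from $c$ to the agent at the end of $P_{c'}$ is at most

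$$d(c,u)+3\Delta_j+\phi(u')\le d(c,u)+\phi(u)+6\Delta_j=\phi(c)+\delta2^{j-1}\le(1+\delta)\phi(c).$$

So that agent senses $c$. It remains to bound $\sum_y|A_y|$.

**Step 2: separating the scales.** Order the agents' locations by repeatedly taking one farthest from those already taken. Let $t(a)$ be the distance from $a$ to its predecessors, with $t=\infty$ for the first. Then $t$ is non-increasing along the order, and $d(a,a')\ge\min\{t(a),t(a')\}$ for $a\ne a'$. Also, for every $\Delta$, each agent is within distance $\Delta$ of one with $t>\Delta$.

For $y\in Y_j$ and $c\in A_y$, extend $P_c$ by a path of length at most $\Delta_j$ to an agent with $t>\Delta_j$. Call the result the *blue walk* of the pair $(y,c)$. Its *red path* is a shortest path from $y$ to $c$, which lies in $W_y$. Together they form the *full walk*, of length at most $3L_j$.

For fixed $y$, the blue walks are pairwise more than $\Delta_j$ apart. Their ends are therefore distinct. The ends are also pairwise within distance $6L_j$, so at most one of them has $t>6L_j$. Discard that pair, if there is one. The remaining pairs with $y\in Y_j$ end in

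$$X_j=\{a\in x:\Delta_j<t(a)\le6L_j\}.$$

Let $N_j$ be their number. Since $6L_j/\Delta_j=144/\delta^2$, we have

$$\sum_y|S_y|\le2n+\sum_jN_j,\qquad \sum_j|X_j|\le n\big(1+\log_2(144/\delta^2)\big). \tag{2}$$

**Step 3: grouping the blue walks.** Fix $j$ and apply (F2) with $\Delta=\Delta_j$. A full walk traverses cut edges at most $72\beta/\delta^2$ times in expectation. Put $p=\lceil144\beta/\delta^2\rceil$. By Markov's inequality, there is a partition for which at least $N_j/2$ full walks do so at most $p$ times. Keep only these pairs.

Contract the parts, and order the resulting minor by (F3). The *hub* of a pair is the least part met by its blue walk. Pairs with the same $y$ have different hubs, since parts have diameter at most $\Delta_j$.

For a hub $z$, let $\Gamma_z$ be the union of the parts met by blue walks with hub $z$. Each part in $\Gamma_z$ weakly reaches $z$, so a part lies in at most $s$ of these sets. This has two consequences. First, there are at most $s|X_j|$ hubs, because every $\Gamma_z$ meets $X_j$. Second, a full walk meets at most $b=s(p+1)$ of the sets $\Gamma_z$.

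**Step 4: extracting a minor.** Mark each hub independently with probability $1/b$. A pair *survives* if its own hub is marked and no other hub $z$ with $\Gamma_z$ meeting its full walk is marked. This has probability at least $\frac1b(1-\frac1b)^{b-1}\ge\frac1{eb}$. Fix a marking with at least $N_j/(2eb)$ survivors.

For each hub $z$ of a survivor, let $\Gamma'_z\subseteq\Gamma_z$ be the union of the parts met by surviving blue walks with hub $z$. Each $\Gamma'_z$ is connected. The full walk of a survivor meets no $\Gamma'_z$ other than that of its own hub. In particular, these sets are disjoint.

If $y$ lies in some $\Gamma'_z$, then every survivor at $y$ has hub $z$, so there is at most one. For any other $y$ that has survivors, follow each surviving red path from $y$ and stop just before it enters the set $\Gamma'_z$ of its hub. It does enter this set, since it ends on its blue walk. Let $T_y$ be the union of these initial segments. Then $T_y$ is connected, lies in $W_y$, and avoids every $\Gamma'_z$.

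The sets $T_y$ and $\Gamma'_z$ are thus connected and pairwise disjoint. Contracting them gives a minor with at most $|Y_j|+s|X_j|$ vertices. Each of the survivors just considered gives a different edge, between $T_y$ and the set of its hub. By (F1),

$$N_j\le2eb\,\big(|Y_j|+\gamma(|Y_j|+s|X_j|)\big).$$

Sum over $j$ and use (2). Since $s=O_h(p^{h-1})$ and $p=O_h(\delta^{-2})$,

$$\sum_y|S_y|=O_h\big(p^{2h-1}\log(2/\delta)\big)\,n=O_h(\delta^{-4h})\,n. \qquad ∎$$

## B Proof of Theorem 3 (Sentinels)

We use (F1) and one more fact about graphs with no $K_h$ minor.

- **(F4)** There is $\alpha=\alpha(h)$ such that any family of balls, of arbitrary radii, with at most $k$ pairwise disjoint members can be hit by at most $\alpha k$ vertices [3].

**Lemma 6.** *Let $A\subseteq C$ be nonempty and $k\ge1$. There is a set $S$ of at most $k$ locations such that, for every $y\in C$, the resources $c$ with*

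$$d(c,y)<d(c,A)\le d(c,S)$$

*lie in at most $2\gamma(1+2\alpha|A|/k)$ Voronoi cells of $A$.*

*Proof.* Let $B_c=\{u:d(u,c)<d(c,A)\}$, which is a ball or is empty. Let $T(y,S)$ be the number of cells of $A$ that contain some $c$ with $y\in B_c$ and $S\cap B_c=\emptyset$. This is the quantity to be bounded.

Put $t=\lfloor k/(2\alpha)\rfloor$. We first show that for any locations $y_0,\dots,y_t$,

$$\sum_{j=0}^tT\big(y_j,\{y_i:i\ne j\}\big)\le\gamma(|A|+t+1). \tag{3}$$

A location that is repeated or lies in $A$ contributes 0. Form the Voronoi partition of $A\cup\{y_0,\dots,y_t\}$, with ties going to $A$ first, in its original order. Suppose that the old cell of $a\in A$ is counted for $y_j$ because of the resource $c$. Each vertex $u$ of a shortest path from $c$ to $a$ lies in the old cell of $a$ and has $B_u\subseteq B_c$. So $u$ lies in the new cell of $y_j$ or of $a$. The path starts in the first and ends in the second, so these cells are adjacent. Contracting the new cells and applying (F1) gives (3).

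Draw $y_0,\dots,y_t$ independently from any distribution. By (3) and symmetry,

$$\mathbb E\,T(y_0,\{y_1,\dots,y_t\})\le\tau:=\gamma\Big(1+\frac{|A|}{t+1}\Big).$$

By the minimax theorem, there is a random set $S'$ of at most $t$ locations with $\mathbb E\,T(y,S')\le\tau$ for every $y$.

Call $B_c$ *heavy* if $S'$ meets it with probability at least $1/2$. At most $2t$ heavy balls are pairwise disjoint. By (F4), some set $S$ of size at most $2\alpha t\le k$ hits them all.

Now fix $y$. A cell counted in $T(y,S)$ contains some $c$ such that $y\in B_c$ and $B_c$ is not heavy. That cell is counted in $T(y,S')$ with probability more than $1/2$. Hence $T(y,S)\le2\tau\le2\gamma(1+2\alpha|A|/k)$. ∎

**Placing the sentinels.** Split the agents into levels $0,1,\dots,\lfloor\log_2n\rfloor$, each taking half of the remaining agents, rounded up. The level sizes satisfy $n_\ell\le3n_{\ell+1}$, and the last level has one agent. The agents of level 0 are *workers*, and the others are *sentinels*.

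Given the workers' locations $A_0$, define the later levels by fixed deterministic choices. Apply Lemma 6 to $A_\ell$ with $k=n_{\ell+1}$. Let $A_{\ell+1}$ consist of $n_{\ell+1}$ locations not used by earlier levels, including every such location of the resulting set $S$. Let $x=\bigcup_\ell A_\ell$.

Suppose that $d(c,y)<d(c,x)$, and choose $\ell$ with $d(c,A_\ell)=d(c,x)$. The center of the cell of $A_\ell$ containing $c$ is a nearest agent to $c$, so she senses $c$. If $\ell$ is not the last level, then $c$ satisfies the inequalities of Lemma 6, because $S\subseteq x$. For fixed $y$, at most $2\gamma(1+6\alpha)$ agents of each level arise in this way. So $x$ is $\kappa$-witnessed with $\kappa=2\gamma(1+6\alpha)(1+\log_2n)$.

**The protocol.** Each iteration begins by moving the sentinels to these positions. Let $\bar u_a$ be the utility of worker $a$ in the Voronoi partition of $A_0$ alone. Every agent announces her bid $M_i(x)$, its location, and the contribution of her cell $V_i$ to each $\bar u_a$. This takes $O(n^2)$ numbers. If $M\le\min_a\bar u_a$, the team stops. Otherwise a worker with the least $\bar u_a$ moves to the location $y$ of a highest bid.

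By submodularity, $G(A_0\cup\{y\})-G(A_0)\ge G(x\cup\{y\})-G(x)\ge M$. Each move of a worker therefore strictly increases $G(A_0)$, and the protocol terminates. At the end, $M\le G(A_0)/n_0\le2G(x)/n$. Lemma 1 gives $\mathrm{OPT}\le(1+2\kappa)G(x)$. ∎

## C Proof of Theorem 4 (Beyond the Ratio 2)

**Part (a).** Use the threshold function with radius $R=\lceil\lambda\rceil$. Put $N=n^2$ and $q=\lceil8/\varepsilon\rceil$. The environment is built as follows.

- Each home $x_i$ has two pendant paths of length $R$, ending at anchors of weight 1.
- Each home $x_i$ has further neighbors $c_{i,1},\dots,c_{i,N}$.
- For each $j\in[N]$, a vertex $y_j$ is joined to every $c_{i,j}$ by a private path of length $R$.
- One more pendant path at $x_1$ carries $n$ *spare* resources of weight $q$, at distances $3R,6R,\dots,3nR$ from $x_1$.

For $f\in[N]^n$, give weight $q$ to each $c_{i,f(i)}$ and weight 0 to all resources not yet mentioned. When the agents are at home, only agent $i$ senses $c_{i,j}$, since the others are at distance $2R+1>\lambda$. The maps accepted with a given signal therefore form a product $A_1\times\dots\times A_n$.

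If $f$ is injective, the resources of weight $q$ are pairwise more than $2R$ apart. A home then covers weight $q+2$ and any other location at most $q+1$. So the home allocation is the unique optimum, and it is stable. At least half of all maps are injective, so some signal has $\prod_i(|A_i|/N)\ge2^{-B-1}$.

It follows that all but at most $k=2(B+1)/\log_2n$ of the sets $A_i$ have size at least $N/\sqrt n$. A random sample of $t=\lceil2\sqrt n\ln n\rceil$ indices misses any one such set with probability at most $n^{-2}$. Hence some set of at most $t$ indices meets them all. Choose $f\in\prod_iA_i$ using these indices whenever possible.

The home allocation is stable for this $f$, with value $(q+2)n$. Placing agents at the corresponding vertices $y_j$, and the rest on spare resources, gives at least $(n-k)q+(n-t)q$. The ratio is at least $\frac q{q+2}\big(2-\frac{k+t}n\big)$. This is at least $2-\varepsilon$ for small $\eta$ and large $n$. ∎

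**Part (b).** Let $a_c=g(d(c,x))$, and split $G=G^-+G^+$, where

$$G^-(S)=\sum_cv_c\min\{a_c,g(d(c,S))\},\qquad G^+(S)=\sum_cv_c\big[g(d(c,S))-a_c\big]_+ .$$

Both functions are monotone and submodular, with value 0 on the empty set. By Lemma 2, agent $i$ can compute exactly the marginal value for $G^+$ of any $y\in V_i$, with respect to any known set. The function $G^-$ is bounded by $G(x)$, so it can be approximated by sampling resources, as in [16].

Let $\theta=\varepsilon/10$. Each agent with $u_i>0$ publishes $u_i$ and a list $Q_i$ of $t$ resources $c\in V_i$ with $a_c>0$. The list is chosen so that, for every nonempty $S$ with $|S|\le n$,

$$\Big|\sum_{c\in V_i}v_c\min\{a_c,g(d(c,S))\}-\frac{u_i}t\sum_{c\in Q_i}\min\Big\{1,\frac{g(d(c,S))}{a_c}\Big\}\Big|\le\theta u_i .$$

To see that such a list exists, sample each entry independently, choosing $c$ with probability $v_ca_c/u_i$. Hoeffding's inequality and a union bound over at most $m^n$ sets show that $t=O(\theta^{-2}n\log m)$ works with high probability. For a deterministic rule, the agent takes the lexicographically first valid list.

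The lists define a public monotone submodular estimate of $G^-$. Adding $G^+$ gives a monotone submodular function $\tilde G$ with $|\tilde G(S)-G(S)|\le\theta G(x)$ whenever $|S|\le n$.

The team now runs the greedy algorithm on $\tilde G$ from the empty set, without moving. In each of $n$ rounds, every agent announces the best unchosen location in her cell, if any, and its marginal value. By [17], the resulting set $S$ satisfies

$$\tilde G(S)\ge(1-1/e)\big(\mathrm{OPT}-\theta G(x)\big).$$

If $\tilde G(S)\le(1+\theta)G(x)$, the team stops, and $\mathrm{OPT}/G(x)\le(1+\theta)\frac e{e-1}+\theta$. Otherwise it moves to $S$. In that case $G(S)>G(x)$, so the rule is consistent, and $G(S)\ge(1-1/e-2\theta)\mathrm{OPT}$. Both bounds are within the ratio $e/(e-1)+\varepsilon$.

The announced marginal values are rational, so we also bound their length. In the public estimate, round each coefficient $u_i/(ta_c)$ down to a multiple of $1/\lceil 4ntU/\theta\rceil$, and choose the lists with accuracy $\theta/2$. Rounding preserves monotonicity and submodularity and changes the estimate by at most $\theta/4$. If any list is published then $G(x)\ge1$, so the total error is still at most $\theta G(x)$. For fixed $\varepsilon$, each announcement is then $O(1)$ numbers, and the transcript has $O(nt+n^2)=O(\varepsilon^{-2}n^2\log m)$ numbers. ∎
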